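# ALTERNATING MINIMIZATION FOR MATRIX COMPLETION WITH ADDITIONAL OBSERVATIONS: A SHARP THRESHOLD AT ONE THIRD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether additional correct entries can harm the alternating minimization method of Shen and Liu for matrix completion. Each entry of an incoherent low-rank matrix is observed with probability ρ, and an adversary then reveals any further entries. For every rank $r\ge2$, the answer changes at $\rho=1/3$. Above this value, the unmodified method converges linearly to the true matrix from every superset of the sample, once the dimension is large enough. Below it, there are matrices of bounded coherence and condition number which the method recovers from the sample, but never approaches after further entries are revealed. A temporary overestimate of the rank restores recovery for every fixed $\rho>0$. In rank one there is no threshold: the method recovers every matrix that the observations determine.

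## 1. Introduction.

Matrix completion asks for a matrix $M\in\mathbb R^{m\times n}$ of small rank $r$, given its entries on an index set $\Omega$. Shen and Liu [12] treat it through the model

$$\min_{W,Z\in\mathbb R^{m\times n}}\ \|W-Z\|_F^2\quad\text{s.t.}\quad \mathcal P_\Omega W=\mathcal P_\Omega M,\quad \operatorname{rank}(Z)\le p,\tag{1.1}$$

where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. They start from $Z=0$ and minimize over $W$ and $Z$ in turn. With exact subproblem solutions, the iterates coincide with those of the EM method of [13] and of rank-constrained hard imputation [10].

The analysis in [12] rests on a restricted isometry constant for measurement operators with orthonormal rows. In that normalization the constant can only improve when measurements are added. For matrix completion, however, it equals 1 as soon as one entry is missing. This suggests a question about the method itself: *if a random sample is enough for recovery, is every larger set of entries also enough?*

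For nuclear norm minimization [3] the answer is yes, since further entries only shrink the feasible set. Analyses of nonconvex methods, such as [2, 5], assume uniform sampling and do not extend to supersets. Cheng and Ge [4] studied this *semi-random* model. They showed that added entries can create bad local minima of a factorized objective and can spoil a spectral initialization. They obtained approximate recovery by reweighting the entries, and Kelner, Li, Liu, Sidford and Tian [7] reached high accuracy by adaptive reweighting. These algorithms work with very sparse samples. They do not tell us when a method without reweighting succeeds.

Sharp thresholds are known under restricted isometry. R. Y. Zhang [18] and McRae and Zhang [11] showed that factorized problems have no spurious local minima if the restricted condition number is below $1+2\sqrt{p/r}$, and that this bound is optimal. Global convergence of projected gradient methods under assumptions of this type is studied in [17, 19]. Such assumptions concern all low-rank matrices, so they fail for completion. To reach the same constant here, one has to keep the iterates away from matrices concentrated on a few entries, without using independence of the observations.

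We do this by a deterministic bound on the rows and columns of the error. Our results are as follows.

- For $\rho>1/3$ and $p=r$, the method converges linearly to $M$, simultaneously for all supersets of a random sample of ratio $\rho$ (Theorem 2.9). It needs no reweighting, trimming or regularization. To our knowledge, no such guarantee was known for an unmodified nonconvex method in general rank.
- For smaller $\rho$, exact recovery holds if the method is first run with $p=\lceil r/\rho^2\rceil$ (Corollary 2.10).
- For every $\rho<1/3$ and $p=r\ge2$, added entries can turn recovery into permanent failure (Theorem 3.2). This statement concerns the whole trajectory from the prescribed start.
- For $p=r=1$, the method succeeds on every pattern that determines $M$ (Theorem 4.1).

Section 2 proves the recovery results, and Section 3 constructs the examples below the threshold. Section 4 treats rank one, and Section 5 concludes.

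## 2. Recovery from every superset.

### 2.1. The method.

Let $1\le r\le p\le m\le n$. For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ the spectral norm and $\|\cdot\|_*$ the nuclear norm. We write $\sigma_r=\sigma_r(M)$ and $\kappa=\sigma_1(M)/\sigma_r$. If $P$ and $Q$ are the orthogonal projectors onto the column and row spaces of $A$, the tangent space at $A$ is

$$T_A=\{\Delta:\ (I-P)\Delta(I-Q)=0\}.$$

We measure rows and columns by the norm

$$\nu(A)=\max\Big\{\sqrt m\,\max_i\|e_i^\top A\|,\ \sqrt n\,\max_j\|Ae_j\|\Big\}.$$

**Definition 2.1.** *A rank-$r$ matrix with compact SVD $U\Sigma V^\top$ is $\mu$-incoherent if $\|U^\top e_i\|^2\le\mu r/m$ and $\|V^\top e_j\|^2\le\mu r/n$ for all $i,j$. A $\rho$-sample is a set $\Omega_0$ that contains each position independently with probability $\rho$.*

Throughout this section, $M=U\Sigma V^\top$ has rank $r$ and is $\mu$-incoherent. The method is Algorithm 1 of [12], with its subproblem solved globally and with extension parameter 1, as in the analysis there.

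> **Algorithm 1: Alternating minimization.** Set $Z^0=0$. For $k=1,2,\dots$:
>
> 1. Set $W^k=\mathcal P_\Omega M+\mathcal P_{\Omega^c}Z^{k-1}$.
> 2. Let $Z^k$ be any best approximation of $W^k$ of rank at most $p$.

Put

$$E^k=W^k-M,\qquad D^k=Z^k-M,\qquad R^k=W^k-Z^k,\qquad s_k=\|W^{k+1}-W^k\|.$$

Then $E^k=D^k+R^k$ and $E^{k+1}=\mathcal P_{\Omega^c}D^k$. Since $M$ is a competitor in step 2,

$$\|R^k\|\le\|E^k\|,\qquad \|E^{k+1}\|\le\|D^k\|\le2\|E^k\|,\qquad \|E^1\|\le\|M\|.\tag{2.1}$$

We also have $W^k-W^{k+1}=\mathcal P_{\Omega^c}R^k$ and $W^{k+1}-Z^k=\mathcal P_\Omega R^k$. Hence

$$\|R^{k+1}\|^2\le\|R^k\|^2-s_k^2,\qquad \sum_{k\ge1}s_k^2\le\|M\|^2.\tag{2.2}$$

Randomness enters only through two known results.

**Proposition 2.2.** *There is an absolute constant $C_0$ with the following properties.*

*(i) [14, Theorem 4.4.5] An $m\times n$ matrix with independent centered entries of modulus at most $b$ has spectral norm at most $C_0b\sqrt n$, with probability at least $1-2e^{-n}$.*

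*(ii) [3, Theorem 4.1] Let $A$ be a fixed $\mu$-incoherent matrix of rank $r$, and let $\rho m\ge C_0\mu r\log n$. With probability at least $1-3n^{-2}$, a $\rho$-sample satisfies $\|\mathcal P_{\Omega_0}\Delta\|^2\ge\frac\rho2\|\Delta\|^2$ for all $\Delta\in T_A$.*

### 2.2. Local convergence.

The first lemma is the local concavity inequality of Barber and Ha [1]; compare [12, Lemma 2.6].

**Lemma 2.3.** *Let $\operatorname{rank}A=r$, $\operatorname{rank}B\le r$ and $G\in T_A^\perp$. Then*

$$2\langle G,B\rangle\le\frac{\|G\|_2}{\sigma_r(A)}\|B-A\|^2,\qquad \|\mathcal P_{T_A^\perp}(B-A)\|\le\frac{\|B-A\|^2}{2\sigma_r(A)}.$$

*Proof.* For $G\neq0$, rescale so that $\|G\|_2=\sigma_r(A)$. Then $A$ is a best rank-$r$ approximation of $A+G$. Expanding $\|A+G-B\|^2\ge\|G\|^2$ gives the first inequality. The choice $G=\mathcal P_{T_A^\perp}B$ gives the second. □

Local linear convergence is also known, see [15]. We need a version with a radius that is valid for all supersets.

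**Lemma 2.4.** *Let $p=r$ and $0<c\le1$, and suppose that $\|\mathcal P_\Omega\Delta\|^2\ge c\|\Delta\|^2$ on $T_M$. If $\|E^k\|\le c\sigma_r/6$, then*

$$\|E^{k+1}\|\le\|D^k\|\le(1-c/4)\|E^k\|.$$

*Proof.* Drop the index and put $x=\|E\|/\sigma_r$. We have $\sigma_r(Z)=\sigma_r(W)\ge\sigma_r/2$ and $R\in T_Z^\perp$. Lemma 2.3 at $Z$ gives $\langle R,M\rangle\le x\|D\|^2$.

Split $D$ along $T_M$ and $T_M^\perp$. Since $E$ is supported on $\Omega^c$, the hypothesis and Lemma 2.3 at $M$ give

$$\langle E,D\rangle\le\sqrt{1-c}\,\|E\|\|D\|+\tfrac x2\|D\|^2.$$

Now $\|D\|^2=\langle E,D\rangle+\langle R,M\rangle$ and $3x/2\le c/4$. Thus $(1-c/4)\|D\|\le(1-c/2)\|E\|\le(1-c/4)^2\|E\|$. □

### 2.3. Global convergence.

The next lemma shows that the iterates cannot concentrate on a few rows or columns while the sum of their squared errors stays bounded. It makes no assumption on $\Omega$.

**Lemma 2.5.** *For every $k\ge0$,*

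$$\nu(D^k)^2\le\mu r\sum_{j=0}^k\|D^j\|^2.$$

*Proof.* The case $k=0$ follows from $D^0=-M$ and incoherence. For $k\ge1$, let $Q$ project onto the row space of $Z^k$. Since $Z^k=W^kQ$,

$$D^k=E^kQ-M(I-Q).$$

Corresponding rows of the two terms are orthogonal. Moreover, $M(I-Q)=-UU^\top D^k(I-Q)$. Therefore

$$\|e_i^\top D^k\|^2\le\|e_i^\top E^k\|^2+\frac{\mu r}{m}\|D^k\|^2\le\|e_i^\top D^{k-1}\|^2+\frac{\mu r}m\|D^k\|^2.$$

The same argument applies to columns, and induction finishes the proof. □

Control of $\nu$ gives a substitute for restricted isometry. The tensor-square argument below is familiar from [4, 8]. Let $J$ be the all-ones matrix and $\mathbf 1_{\Omega_0}$ the indicator matrix of $\Omega_0$.

**Lemma 2.6.** *Suppose that*

$$\Omega\supseteq\Omega_0,\qquad \|\mathbf 1_{\Omega_0}-\rho J\|_2\le\eta\sqrt{mn}.\tag{2.3}$$

*Then every $Y$ of rank at most $q$ satisfies*

$$\|\mathcal P_{\Omega^c}Y\|^2\le(1-\rho)\|Y\|^2+\eta q\,\nu(Y)^2.$$

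*Proof.* Let $Y=\sum_{l}\lambda_lx_ly_l^\top$ be a compact SVD. Put $a_i=(\sqrt{\lambda_l}\,x_{li})_l$ and $b_j=(\sqrt{\lambda_l}\,y_{lj})_l$. By Cauchy–Schwarz,

$$\|a_i\|^4\le\Big(\sum_lx_{li}^2\Big)\|e_i^\top Y\|^2.$$

Hence $\sum_i\|a_i\|^4\le q\nu(Y)^2/m$, and likewise $\sum_j\|b_j\|^4\le q\nu(Y)^2/n$.

The entrywise square $Y\circ Y$ has entries $\langle a_i\otimes a_i,b_j\otimes b_j\rangle$. Its nuclear norm is therefore at most $q\nu(Y)^2/\sqrt{mn}$. It follows that

$$\|\mathcal P_\Omega Y\|^2\ge\langle\mathbf 1_{\Omega_0},Y\circ Y\rangle\ge\rho\|Y\|^2-\eta q\,\nu(Y)^2.\qquad\square$$

Set

$$\theta=\sqrt{p/r},\qquad \rho_*=\frac1{1+2\theta}.$$

Thus $\rho_*=1/3$ when $p=r$. The constant is that of [11, 18], and we follow [18] in comparing the tangent and normal parts of the error. What we need in addition is a test matrix that attains this constant and has controlled rows and columns, even when $Z$ has very small singular values.

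**Lemma 2.7.** *Let $Z$ be a best approximation of rank at most $p$ of a matrix $W$. Put $E=W-M$ and $D=Z-M$. There is a matrix $Y$ of rank at most $p+r$ such that*

$$2\langle E,Y\rangle-\|Y\|^2\ge(1-\rho_*)\langle E,D\rangle,\tag{2.4}$$

$$\nu(Y)\le\nu(D)+\tfrac32\sqrt p\,\nu(Z).\tag{2.5}$$

*Proof.* Let $P,Q$ project onto the column and row spaces of $Z$. Put

$$R=W-Z,\qquad \sigma=\sigma_p(W),\qquad N=(I-P)M(I-Q),\qquad G=D+N.$$

Then $G\in T_Z$, both $N$ and $R$ lie in $T_Z^\perp$, and $\|R\|_2\le\sigma$. With $a=\langle R,N\rangle$,

$$\langle E,D\rangle=\|D\|^2-a,\qquad \|D\|^2=\|G\|^2+\|N\|^2,\qquad a\le\sigma\sqrt r\,\|N\|.\tag{2.6}$$

If $a\le\rho_*\|D\|^2$, then $\langle E,D\rangle\ge(1-\rho_*)\|D\|^2$. In this case $Y=(1-\rho_*)D$ has all the required properties.

Assume now that $a>\rho_*\|D\|^2$. Then $N\ne0$ and $\sigma>0$. Define

$$t=a/\|N\|^2,\qquad s=\min\{t,1\},\qquad Y=D+sN.$$

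The columns of $Y$ lie in the sum of the column spaces of $Z$ and $M$, so $\operatorname{rank}Y\le p+r$.

We first prove (2.5). Since $2\rho_*\|G\|\|N\|\le\rho_*\|D\|^2<a$, (2.6) gives

$$\|G\|\le\frac{\sigma\sqrt r}{2\rho_*}\le\tfrac32\sqrt p\,\sigma.$$

Write $Y=D\big(I-s(I-Q)\big)+sPG(I-Q)$. Using $\|e_i^\top P\|\le\|e_i^\top Z\|/\sigma$, we get

$$\|e_i^\top Y\|\le\|e_i^\top D\|+\tfrac32\sqrt p\,\|e_i^\top Z\|.$$

Columns are treated symmetrically, which proves (2.5).

We turn to (2.4). If $t\ge1$, then $Y=G$ and the left side of (2.4) equals $\|G\|^2$. Also $\langle E,D\rangle=\|G\|^2+(1-t)\|N\|^2\le\|G\|^2$, so (2.4) holds.

Let $0<t<1$. The matrix

$$M_t=\big(P+\sqrt t\,(I-P)\big)\,M\,\big(Q+\sqrt t\,(I-Q)\big)$$

has rank at most $r$. Apply the Eckart–Young theorem, and then split $W-M_t$ into the four blocks determined by $P$ and $Q$:

$$(p-r)\sigma^2+\|R\|^2\le\|W-M_t\|^2\le\|G\|^2+\|R-tN\|^2=\|G\|^2+\|R\|^2-t^2\|N\|^2.$$

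By (2.6), $r\sigma^2\ge t^2\|N\|^2$. Hence $\|G\|^2\ge\theta^2t^2\|N\|^2$.

Finally, $Y=G-(1-t)N$ and $E=G-N+R$, so

$$\langle E,Y\rangle=\|Y\|^2=\|G\|^2+(1-t)^2\|N\|^2.$$

The left side of (2.4) minus its right side is therefore

$$\rho_*\|G\|^2-(1-t)(t-\rho_*)\|N\|^2\ \ge\ \rho_*\big(1-(1+\theta)t\big)^2\|N\|^2\ \ge\ 0.\qquad\square$$

These lemmas combine in an induction. Past progress bounds the rows and columns of the error, and that bound forces further progress.

**Proposition 2.8.** *Assume (2.3) with $\rho_*<\rho\le1$, and put $\varepsilon=(\rho-\rho_*)/(1-\rho_*)$. Let $\tau>0$ satisfy*

$$\tau\ge102\,p\sqrt{\eta\mu r}\,\|M\|/\varepsilon.\tag{2.7}$$

*Then there is a first index $K\ge1$ with $s_K\le\tau$, and*

$$\|E^K\|\le\frac{2\tau}\varepsilon,\qquad \|E^k\|\le\frac2\varepsilon\Big(1-\frac{\varepsilon^2}8\Big)^{k-1}\|M\|\quad(1\le k<K).$$

*Proof.* The index $K$ exists by (2.2). We show by induction that

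$$\varepsilon\|E^k\|\le s_k+\tau\qquad(1\le k\le K).\tag{2.8}$$

Suppose this holds for all $j<k$. For these $j$ we have $s_j>\tau$, so $\varepsilon\|E^j\|\le2s_j$. By (2.2) and (2.1), successively,

$$\sum_{j<k}\|E^j\|^2\le\frac{4\|M\|^2}{\varepsilon^2},\qquad \sum_{j\le k}\|E^j\|^2\le\frac{17\|M\|^2}{\varepsilon^2},\qquad \sum_{j=0}^k\|D^j\|^2\le\frac{69\|M\|^2}{\varepsilon^2}.$$

Put $B=\sqrt{\mu r}\,\|M\|/\varepsilon$. Lemma 2.5 gives $\nu(D^k)\le9B$, and hence $\nu(Z^k)\le10B$. The matrix $Y$ of Lemma 2.7 thus has $\nu(Y)\le24\sqrt p\,B$ and rank at most $2p$. By Lemma 2.6 and (2.7),

$$\|\mathcal P_{\Omega^c}Y\|\le\sqrt{1-\rho}\,\|Y\|+34p\sqrt\eta\,B\le\sqrt{1-\rho}\,\|Y\|+\tau/3.$$

Since $E^k$ is supported on $\Omega^c$, we have $\langle E^k,D^k\rangle=\langle E^k,E^{k+1}\rangle$. So (2.4) yields

$$\begin{aligned}(1-\rho_*)\langle E^k,E^{k+1}\rangle&\le2\|E^k\|\big(\sqrt{1-\rho}\,\|Y\|+\tau/3\big)-\|Y\|^2\\&\le(1-\rho)\|E^k\|^2+\tfrac23\tau\|E^k\|.\end{aligned}$$

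Divide by $1-\rho_*\ge2/3$, and note that $(1-\rho)/(1-\rho_*)=1-\varepsilon$. We obtain

$$s_k\|E^k\|\ge\langle E^k,E^k-E^{k+1}\rangle\ge\varepsilon\|E^k\|^2-\tau\|E^k\|,$$

which proves (2.8).

At $k=K$, (2.8) is the first assertion. For $k<K$ it gives $s_k\ge\frac\varepsilon2\|E^k\|\ge\frac\varepsilon2\|R^k\|$. Then $\|R^{k+1}\|\le(1-\varepsilon^2/8)\|R^k\|$ by (2.2). The second assertion follows from $\|E^k\|\le2s_k/\varepsilon\le2\|R^k\|/\varepsilon$. □

**Theorem 2.9.** *There is an absolute constant $C$ such that the following holds. Let $1/3<\rho\le1$ and $\varepsilon=(3\rho-1)/2$, and suppose that*

$$m\ge C\big(\mu^2r^8\kappa^4\varepsilon^{-8}+\mu r\log n\big).$$

*With probability at least $1-5n^{-2}$ over a $\rho$-sample $\Omega_0$, Algorithm 1 with $p=r$ satisfies*

$$\|Z^k-M\|\le\frac9\varepsilon\Big(1-\frac{\varepsilon^2}{24}\Big)^k\|M\|$$

*for every $\Omega\supseteq\Omega_0$ and every $k\ge1$.*

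*Proof.* Work on the events of Proposition 2.2 for $\mathbf 1_{\Omega_0}-\rho J$ and for $T_M$. Every $\Omega\supseteq\Omega_0$ then satisfies (2.3) with $\eta=C_0/\sqrt m$. It also satisfies the tangent space hypothesis of Lemma 2.4 with $c=1/6$.

Take $\tau=\varepsilon\sigma_r/72$. Since $\|M\|\le\sqrt r\kappa\sigma_r$, the assumption on $m$ implies (2.7). Proposition 2.8 gives $\|E^K\|\le\sigma_r/36$. From then on, Lemma 2.4 contracts $\|E^k\|$ by the factor $23/24$ at each step.

Let $q=1-\varepsilon^2/24\ge23/24$. Proposition 2.8 and (2.1) give $\|E^k\|\le4\varepsilon^{-1}q^{k-2}\|M\|$ for $k\le K$. The contraction extends this bound to all $k$. Finally, $\|D^k\|\le2\|E^k\|$ and $8q^{-2}<9$. □

The set $\Omega$ may depend on both $M$ and $\Omega_0$. In particular, the theorem covers independent sampling with arbitrary unknown probabilities $\rho_{ij}\ge\rho$.

For smaller $\rho$ we use the dependence of $\rho_*$ on $p$. Lowering the rank during the iteration was proposed as a heuristic in [13].

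**Corollary 2.10.** *Let $0<\rho\le1/3$, and suppose that, for a sufficiently large absolute constant $C$,*

$$m\ge C\big(\mu^2r^8\kappa^4\rho^{-20}+\rho^{-1}\mu r\log n\big).$$

*Run Algorithm 1 with $p=\lceil r/\rho^2\rceil$ until the first $K$ with $s_K\le\rho^2\sigma_r/48$. Then continue from $W^K$ with $p=r$. With probability at least $1-5n^{-2}$ over a $\rho$-sample $\Omega_0$, for every $\Omega\supseteq\Omega_0$,*

$$\|W^{K+j}-M\|\le(1-\rho/8)^j\rho\sigma_r/12\qquad(j\ge0).$$

*Proof.* Use the same two events as before. In the first stage, $\rho_*\le\rho/2$, $\varepsilon\ge\rho/2$ and $p\le2r/\rho^2$. Hence (2.7) holds for $\tau=\rho^2\sigma_r/48$, and Proposition 2.8 gives $\|E^K\|\le\rho\sigma_r/12$. Apply Lemma 2.4 with $c=\rho/2$. □

Any known positive lower bound on $\sigma_r$ may replace $\sigma_r$ here, if $\kappa$ is adjusted accordingly.

## 3. Failure below one third.

Fix $0<\rho<1/3$ and $p=r\ge2$. In this section, constants depend only on $\rho$ and $r$.

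### 3.1. Construction.

Bad local minima caused by unequal weights appear in [13], and with block patterns in [4]. We need such a point at the place where Algorithm 1 starts. We therefore construct one that vanishes at every missing position.

Let $\delta=\sqrt{(1-3\rho)/3}$, $h=(1,1,-\delta)^\top$ and $z=(1,-1,0)^\top$. Define

$$Z_\circ=(1-\rho)\begin{pmatrix}1&0&1/\delta\\0&1&1/\delta\\1/\delta&1/\delta&2/\delta^2\end{pmatrix},\qquad R_\circ=\rho hh^\top,\qquad M_\circ=\begin{pmatrix}1&1&b\\1&1&b\\b&b&d\end{pmatrix},$$

where

$$b=\frac{1-\rho}\delta-\rho\delta,\qquad d=\frac{2(1-\rho)}{\delta^2}+\rho\delta^2.$$

Direct calculation shows the following.

- The matrix $M_\circ$ is positive semidefinite of rank two, because $d>b^2$.
- The vectors $h$, $z$ and $(\delta,\delta,2)^\top$ are eigenvectors of $Z_\circ$. Their eigenvalues are $0$, $1-\rho$ and $L=(1-\rho)(1+2/\delta^2)$.
- The sum $Z_\circ+R_\circ$ equals $M_\circ$, except that its $(1,2)$ and $(2,1)$ entries equal $\rho$.

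Let $m=n=(r+1)\ell$, and divide the indices into groups $I_1,\dots,I_{r+1}$ of size $\ell$. Let the columns of $F\in\mathbb R^{n\times(r+1)}$ be the normalized indicators of these groups. Set

$$M=F(M_\circ\oplus LI_{r-2})F^\top,\qquad \hat Z=F(Z_\circ\oplus LI_{r-2})F^\top,\qquad \hat R=F(R_\circ\oplus0)F^\top.$$

Both $M$ and $\hat Z$ have rank $r$ and are $\frac32$-incoherent. Their nonzero singular values do not depend on $n$. For example, at $\rho=0.2$, a sampling ratio used in [12], the condition number of $M$ is less than 11.

Given a $\rho$-sample $\Omega_0$, we reveal everything outside two blocks:

$$S=(I_1\times I_2)\cup(I_2\times I_1),\qquad \Omega=\Omega_0\cup S^c.$$

The matrix $\hat Z$ vanishes on $S$, and $\mathbb E\,\mathcal P_\Omega M=\hat Z+\hat R$. Thus

$$\mathcal P_\Omega M-\hat Z=\mathcal P_\Omega(M-\hat Z)=\hat R+\Xi,\tag{3.1}$$

where $\Xi$ has independent centered entries of modulus at most $1/\ell$. Moreover, $\hat R\in T_{\hat Z}^\perp$, and

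$$\gamma:=\frac{\|\hat R\|_2}{\sigma_r(\hat Z)}=\frac{\rho(2+\delta^2)}{1-\rho}=1-\frac{(3-\rho)\delta^2}{1-\rho}<1.\tag{3.2}$$

This is the singular value ratio of [12, Lemma 2.7] for the matrix $\hat Z+\hat R$. It tends to 1 as $\rho\uparrow1/3$.

### 3.2. Behavior of the iterates.

**Lemma 3.1.** *Suppose that $\|\mathcal P_\Omega\Delta\|^2\ge\frac\rho2\|\Delta\|^2$ on $T_{\hat Z}$. There is a constant $a_0>0$ such that, whenever $\operatorname{rank}(\hat Z+\Delta)\le r$ and $\|\Delta\|\le a_0$,*

$$\|\mathcal P_\Omega\Delta\|^2-2\langle\hat R,\Delta\rangle\ge c_1\|\Delta\|^2,\qquad c_1=\rho\delta^2/4.$$

*Proof.* Let $\hat h,\hat z$ be the unit vectors in the directions $F(h\oplus0)$ and $F(z\oplus0)$. Let $\Pi$ project onto the eigenspace of $\hat Z$ for $L$. The pseudoinverse of $\hat Z$ is

$$\hat Z^\dagger=\frac{\hat z\hat z^\top}{1-\rho}+\frac\Pi L.$$

Use blocks adapted to the range and kernel of $\hat Z$. For small $\Delta$, the rank condition gives $\Delta_{22}=\Delta_{21}(\hat Z_{11}+\Delta_{11})^{-1}\Delta_{12}$. Hence

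$$\hat h^\top\Delta\hat h=\hat h^\top\Delta\hat Z^\dagger\Delta\hat h+O(\|\Delta\|^3).$$

With $\gamma'=\|\hat R\|_2/L=\rho\delta^2/(1-\rho)$, it follows that

$$2\langle\hat R,\Delta\rangle=2\gamma(\hat h^\top\Delta\hat z)(\hat z^\top\Delta\hat h)+2\gamma'\,\hat h^\top\Delta\Pi\Delta\hat h+O(\|\Delta\|^3).\tag{3.3}$$

The matrix $H=(\hat h\hat z^\top+\hat z\hat h^\top)/\sqrt2$ has norm one. It vanishes on $S$, because $h_1z_2+z_1h_2=0$. Therefore

$$2(\hat h^\top\Delta\hat z)(\hat z^\top\Delta\hat h)\le\langle H,\Delta\rangle^2\le\|\mathcal P_\Omega\Delta\|^2.$$

Since $\Pi\hat h=0$, we also have

$$2\hat h^\top\Delta\Pi\Delta\hat h\le\|\hat h^\top\Delta\Pi\|^2+\|\Pi\Delta\hat h\|^2\le\|\Delta\|^2.$$

By Lemma 2.3, the normal part of $\Delta$ is $O(\|\Delta\|^2)$. The hypothesis then gives $\|\mathcal P_\Omega\Delta\|^2\ge\frac\rho2\|\Delta\|^2-O(\|\Delta\|^3)$. Inserting these three estimates into (3.3),

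$$\|\mathcal P_\Omega\Delta\|^2-2\langle\hat R,\Delta\rangle\ge\Big(\frac{(1-\gamma)\rho}2-\gamma'\Big)\|\Delta\|^2-O(\|\Delta\|^3).$$

By (3.2) the coefficient equals $\rho\delta^2/2$. All remainder constants are independent of $n$, so a sufficiently small $a_0$ works. □

**Theorem 3.2.** *For all sufficiently large $n$ divisible by $r+1$, the following hold with probability at least $1-10n^{-2}$.*

*(a) With observations $\Omega_0$, Algorithm 1 converges linearly to $M$.*

*(b) With observations $\Omega=\Omega_0\cup S^c$, its iterates satisfy, for every $k\ge1$,*

$$\|Z^k-\hat Z\|\le Cn^{-1/2},\qquad \|Z^k-M\|\ge1,\qquad \|\mathcal P_\Omega(Z^k-M)\|\ge\rho.$$

*Here $C$ and $\|M\|$ are independent of $n$ and $k$.*

*Proof.* Let $\Xi_0=\mathcal P_{\Omega_0}M-\rho M$. Apply Proposition 2.2(i) to $\Xi$ and $\Xi_0$, and Proposition 2.2(ii) to $M$ and $\hat Z$. With the stated probability, both tangent space inequalities hold and

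$$\xi:=\sqrt{2r}\,\max\{\|\Xi\|_2,\|\Xi_0\|_2\}=O(n^{-1/2}).$$

For $\Delta$ of rank at most $2r$, both $|\langle\Xi,\Delta\rangle|$ and $|\langle\Xi_0,\Delta\rangle|$ are at most $\xi\|\Delta\|$. We also use the optimality of $Z^k$ in the form

$$\|Z^k-A\|^2\le2\langle W^k-A,\,Z^k-A\rangle\qquad(\operatorname{rank}A\le r).\tag{3.4}$$

(a) Put $t_k=1-(1-\rho)^k$ and $\Gamma^k=Z^k-t_kM$, so that $\Gamma^0=0$. Then

$$W^k=t_kM+(1-t_{k-1})\Xi_0+\mathcal P_{\Omega_0^c}\Gamma^{k-1}.$$

By (3.4), $\|\Gamma^k\|\le2(\xi+\|\Gamma^{k-1}\|)$.

Choose $k$, independently of $n$, with $(1-\rho)^k\|M\|\le\rho\sigma_r/24$. For this $k$ we have $\|\Gamma^k\|=O(n^{-1/2})$. Hence $\|E^{k+1}\|\le\|D^k\|\le\rho\sigma_r/12$ for large $n$. Lemma 2.4 applies with $c=\rho/2$.

(b) Put $\Delta^k=Z^k-\hat Z$ for $k\ge1$, and put $\Delta^0=0$. Since $\mathcal P_{\Omega^c}\hat Z=0$, (3.1) gives

$$W^k-\hat Z=\hat R+\Xi+\mathcal P_{\Omega^c}\Delta^{k-1}\qquad(k\ge1).$$

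Lemma 2.3 gives $2\langle\hat R,\Delta^k\rangle\le\gamma\|\Delta^k\|^2$. So (3.4) implies

$$\|\Delta^k\|\le\frac{2}{1-\gamma}\big(\xi+\|\Delta^{k-1}\|\big).\tag{3.5}$$

On the other hand, by (2.2) and (3.1),

$$\|\mathcal P_\Omega(Z^k-M)\|\le\|R^k\|\le\|R^1\|\le\|W^1-\hat Z\|=\|\mathcal P_\Omega(\hat Z-M)\|.$$

Squaring and expanding gives $\|\mathcal P_\Omega\Delta^k\|^2-2\langle\hat R+\Xi,\Delta^k\rangle\le0$. By Lemma 3.1,

$$\|\Delta^k\|\le a_0\quad\Longrightarrow\quad\|\Delta^k\|\le2\xi/c_1.\tag{3.6}$$

Take $n$ so large that $2(\xi+2\xi/c_1)/(1-\gamma)\le a_0$. Induction using (3.5) and (3.6) gives $\|\Delta^k\|\le2\xi/c_1$ for all $k$. This is the first bound. The other two follow for large $n$ from

$$\|M-\hat Z\|\ge\|\mathcal P_SM\|=\sqrt2,\qquad \|\mathcal P_\Omega(M-\hat Z)\|\ge\|\hat R\|_2-\|\Xi\|_2\ge2\rho-\xi.\qquad\square$$

Thus, after the additional entries are revealed, the imputed values stay near their initial value zero forever. The symmetry of $M$ is not essential. Perturbing $M$ changes only $\Xi$ in (3.1), so failure persists on a Frobenius ball around $M$ whose radius is independent of $n$.

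## 4. The rank-one case.

A rank-one matrix can be completed directly by propagating ratios along observed entries. Convergence of alternating least squares for positive matrices and positive starting points is studied in [6, 9]. Algorithm 1 is a different iteration, and the main difficulty is to prove that it stays bounded. We use the relative entropy of the squared entries. Potentials of this kind are familiar for gradient flows with quadratic parametrizations [16].

**Theorem 4.1.** *Let $M$ have rank one, and suppose that no other matrix of rank at most one agrees with $M$ on $\Omega$. Then Algorithm 1 with $p=1$ converges to $M$, eventually at a linear rate.*

*Proof.* Write $M=uv^\top$. Zero rows and columns of $M$ stay zero in all iterates, so we delete them. The bipartite graph of $\Omega$ on the remaining rows and columns is connected. Otherwise, doubling $u$ and halving $v$ on one component would give another completion. Changes of sign of rows and columns commute with the algorithm, so we may assume $u,v>0$. Constants below may depend on $M$ and $\Omega$, but not on $k$.

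*Positivity.* Let $a=\min M_{ij}$ and $N=m+n$. By induction, $W^k$ is nonnegative, and it is at least $a$ on $\Omega$. The Perron–Frobenius theorem, applied to its symmetric dilation, gives $Z^k=\lambda_kxy^\top$ with positive unit vectors $x,y$ and $a\le\lambda_k\le\|W^k\|$.

For $(i,j)\in\Omega$ we have $\lambda_kx_i\ge ay_j$ and $\lambda_ky_j\ge ax_i$. Following paths from a coordinate of size at least $N^{-1/2}$, we obtain

$$Z^k_{ij}\ge\frac aN\Big(\frac a{\lambda_k}\Big)^{2N}\qquad\text{for all }i,j.\tag{4.1}$$

*The potential.* For $w\ge0$ define, by continuity at zero,

$$\psi_{ij}(w)=w^2\log\frac w{M_{ij}}-\frac{w^2-M_{ij}^2}2\ge0,\qquad \Psi_k=\sum_{i,j}\psi_{ij}(W^k_{ij}).$$

Since $\psi_{ij}$ grows faster than quadratically, $\|W^k\|^2\le C(1+\Psi_k)$. With (4.1), this gives

$$\log(M_{ij}/Z^k_{ij})\le C_1(1+\Psi_k).\tag{4.2}$$

For $z>0$ we have $\psi_{ij}'(z)=2z\log(z/M_{ij})$ and

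$$\psi_{ij}(w)-\psi_{ij}(z)-\psi_{ij}'(z)(w-z)=(w-z)^2\log\frac z{M_{ij}}+\Big[w^2\log\frac wz-\frac{w^2-z^2}2\Big].\tag{4.3}$$

The bracket is nonnegative.

Both $Z^k$ and $M$ are positive of rank one, so $\log(Z^k_{ij}/M_{ij})$ has the form $\alpha_i+\beta_j$. The matrix $G$ with entries $\psi'_{ij}(Z^k_{ij})$ therefore equals $2\operatorname{diag}(\alpha)Z^k+2Z^k\operatorname{diag}(\beta)$. It lies in $T_{Z^k}$ and is orthogonal to $R^k$. Consequently,

$$\langle G,\mathcal P_{\Omega^c}R^k\rangle=-\langle G,\mathcal P_\Omega R^k\rangle=2\sum_{(i,j)\in\Omega}Z^k_{ij}(Z^k_{ij}-M_{ij})\log\frac{Z^k_{ij}}{M_{ij}}=:\Phi(Z^k)\ge0.$$

Sum (4.3) over $\Omega^c$ with $w=W^k_{ij}$ and $z=Z^k_{ij}=W^{k+1}_{ij}$. Using (4.2), we get

$$\Psi_{k+1}+\Phi(Z^k)\le\Psi_k+C_1(1+\Psi_k)s_k^2.\tag{4.4}$$

*Convergence.* By (2.2), $\sum s_k^2<\infty$. Hence (4.4) shows that $\Psi_k$ is bounded, and then that $\sum\Phi(Z^k)<\infty$. By (4.1), the entries of $Z^k$ stay in a compact subset of $(0,\infty)$. Every accumulation point has rank one and satisfies $\Phi=0$. It thus agrees with $M$ on the connected graph $\Omega$, and so equals $M$.

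Finally, elements of $T_M$ have entries $M_{ij}(\alpha_i+\beta_j)$. Connectedness makes $\mathcal P_\Omega$ injective on this space, and Lemma 2.4 gives the linear rate. □

## 5. Conclusion.

We have determined when additional observations can harm the alternating minimization method of [12]. With the correct rank, the critical sampling ratio is $1/3$ for every $r\ge2$, and in rank one they never do. Below the threshold, a first stage with rank about $r/\rho^2$ restores recovery without any reweighting.

Three points remain open. The boundary case $\rho=1/3$ is not decided. The polynomial requirements on the dimension are conservative, and Corollary 2.10 does not reach the sparse sampling rates of [4, 7]. For $p>r$, we have proved that $\rho>1/(1+2\sqrt{p/r})$ suffices for the first stage, but not that it is necessary for the start $Z^0=0$.
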